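\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}

\title{\bfseries Unconstrained M-Estimation in Censored Regression\\ under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The consistency theory of M-estimators for censored regression confines the parameter to a compact set, and then needs no moment of the error. We determine exactly when the compact set can be removed, with or without a control function for an endogenous regressor. Let $\eps$ be the error and $D(X)$ the Tukey depth of the regressor in its own distribution. The censored least absolute deviations and winsorized mean estimators are strongly consistent if and only if $\Lambda=\min\{|\eps|,1/D(X)\}$ is integrable, and weakly consistent if and only if $s\,\P(\Lambda>s)\to0$. For symmetrically censored least squares, $\eps^2$ replaces $|\eps|$. No regularity of the design or of the error tail is assumed. If the regressors include a continuous variable and its square, all three estimators are therefore inconsistent under Cauchy errors. The Hampel and Tukey estimators are always consistent. For regularly varying tails we also obtain the probability of failure, with its constant, from the number of vertices of the convex hull of the regressors.
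\end{abstract}

\section{Introduction}
This paper asks whether the M-estimators of a censored regression model remain consistent when the parameter ranges over all of $\R^d$. Consider a labor supply equation in which hours $Y$ are censored at zero, the wage is endogenous, and the controls include experience and its square. Shukla, Dhar and Shalabh \cite{SDS} append a first-stage residual to the regressors and minimize
$$\sum_{i=1}^n\rho\big(Y_i-\max(\hat X_i^\top\beta,c)\big),$$
where $\rho$ is a Lipschitz loss and $c$ is a threshold matched to it. Their consistency proof uses no moment of the second-stage error, but it restricts $\beta$ to a compact set. Their simulations use Cauchy errors and a search routine that imposes no bounds. Does the compact set matter? For uncensored least absolute deviations it does not, by convexity \cite{Pollard91}.

Under censoring it does. Suppose that $\hat X_i$ is a vertex of the convex hull of the regressors. A sufficiently steep plane fits $Y_i$ exactly and lies below $c$ at every other observation. Giving up those observations costs an amount of order $n$, however steep the plane is. A single vertex with $\rho(Y_i)$ of larger order than $n$ therefore carries the estimator away. We prove that this obstruction gives the exact condition for consistency, for every design. In the labor supply example, if experience is continuously distributed, the squared term makes \emph{every} observation a vertex. The estimators with unbounded Lipschitz loss then tolerate exactly the same error tails as the sample mean.

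\subsection{Literature review}
The censored least absolute deviations (CLAD) and symmetrically censored least squares (SCLS) estimators are due to Powell \cite{Powell84,Powell86}, and the winsorized mean estimator (WME) to Lee \cite{Lee}. The paper \cite{SDS} extends Lee's construction to redescending losses and an endogenous regressor. The parameter set is compact in \cite{Powell84,Powell86,SDS} and bounded in \cite[Section 11]{Pollard90}. Consistency of CLAD is studied further in \cite{ChenWu}. We know of no necessary and sufficient condition for the unconstrained estimators.

The sensitivity of Powell's estimators to outlying observations has been noticed before. Santos Silva \cite{SS} gives influence diagnostics for SCLS, and \v{C}\'{\i}\v{z}ek \cite{Cizek} studies breakdown and proposes trimmed alternatives. Klooster and Nielsen \cite{KN} prove inconsistency of uncensored M-estimators under asymmetric contamination. In our setting the model is correctly specified and the errors are symmetric. The closest work in spirit is that of Han and Wellner \cite{HW}, who show that the envelope of a regression class governs the rate of least squares under heavy tails. Their upper bounds require slightly more than two moments.

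The expected number of vertices of a random convex hull was related to the mass outside the hull by Efron \cite{Efron}, and to the points of small halfspace depth \cite{Tukey} in \cite{BL,BFGHR}. Our only non-elementary geometric input is an inequality of Hayakawa, Lyons and Oberhauser \cite{HLO}.

\subsection{Contribution}
Theorem~\ref{th1} characterizes weak and strong consistency for CLAD, WME, SCLS and every other unbounded loss described in Section~\ref{sec:est}. The two conditions are those of the weak and strong laws of large numbers, applied to one variable that combines the error with the depth of the regressor. Discrete, continuous and singular designs are all covered.

Theorem~\ref{th2} shows that bounded losses need no condition. Hence the redescending losses proposed in \cite{SDS} have a provable advantage: a loss in our class is consistent for all designs and error tails if and only if it is bounded. The theorem also gives a simple repair for the other losses.

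Theorem~\ref{th3} evaluates the probability of failure. In a model with a quadratic term, Cauchy errors and $25\%$ censoring, it converges to about $0.68$ for CLAD.

\subsection{Mathematical Challenges}
The difficult direction is sufficiency. The criterion is not convex, and the class of loss differences has no integrable envelope. Many moderate outliers, none of them a vertex, might act together. The usual Vapnik--Chervonenkis bound controls such groups only up to a factor $\log n$, which is too much for an exact condition. Moreover, for general distributions the number of vertices can oscillate widely with $n$ \cite{BFGHR}.

We write the criterion as an integral of sums over halfspaces, and bound the excess of outliers in any halfspace. Halfspaces with few observations are counted through the observations of small depth, in the spirit of Clarkson and Shor \cite{CS}. The resulting inequality, Lemma~\ref{l:key}, has no logarithmic factor and holds for every design.

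\subsection{Organisation of the Paper}
Section~2 sets out the model and the estimators. Section~3 states the theorems, and Section~4 applies them to specific losses and designs. Section~5 concludes. The Appendix contains the proofs.

\section{Model Description and Estimation Procedure}
\subsection{The Model}
Let $\tilde X$ be a vector of exogenous regressors whose first coordinate is $1$. Let $Z_1$ be a scalar instrument, and put $Z=(\tilde X^\top,Z_1)^\top$. We observe i.i.d.\ copies of $(Y,W,Z)$, where
\begin{equation}
W=Z^\top\delta_0+\vartheta,\qquad Y=\max(X^\top\beta_0+\eps,\,0),\qquad X=(\tilde X^\top,W,\vartheta)^\top\in\R^d,
\end{equation}
and $\E[Z\vartheta]=0$. With $c\ge0$ the threshold of the loss, we assume the following throughout.

\begin{assumption}\label{a1}
The error $\eps$ is independent of $X$. It has an even density $f$ that is strictly decreasing on $(0,\infty)$.
\end{assumption}
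\begin{assumption}\label{a2}
$\E\|X\|^2<\infty$, and $\E[\one(X^\top\beta_0>c)XX^\top]$ is nonsingular.
\end{assumption}

\subsection{Two-Stage Estimation without Constraints}\label{sec:est}
Let $\hat\delta_n$ be the least squares estimator of $\delta_0$, and let $\hat X_i$ be $X_i$ with $\vartheta_i$ replaced by $W_i-Z_i^\top\hat\delta_n$. Given a loss $\ell$, let $\hat\beta_n$ be any estimator satisfying
\begin{equation}\label{est}
\sum_{i=1}^n\ell(Y_i,\hat X_i^\top\hat\beta_n)\le\inf_{\beta\in\R^d}\sum_{i=1}^n\ell(Y_i,\hat X_i^\top\beta)+1 .
\end{equation}
The tolerance avoids questions of existence, and exact minimizers are included. Our main family of losses is
\begin{equation}\label{floor}
\ell(y,m)=\rho\big(y-\max(m,c)\big),\qquad\rho(u)=\int_0^u\psi(t)\,dt .
\end{equation}
Here $\psi$ is bounded, odd, nonnegative on $(0,\infty)$, not almost everywhere zero, and equal to a constant $k\ge0$ on $(c,\infty)$. We also treat SCLS, which has $c=0$ and
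\begin{equation}\label{scls}
\ell(y,m)=\big(y^2/2-m_+^2\big)\one(y>2m)+(y-m)^2\one(y\le2m).
\end{equation}
The loss is \emph{bounded} if it has the form \eqref{floor} with $k=0$, and \emph{unbounded} otherwise. We set
$$(r,a)=(1,k)\ \text{ for \eqref{floor}},\qquad(r,a)=(2,\tfrac12)\ \text{ for \eqref{scls}}.$$
For an unbounded loss, fitting a large response $y$ exactly saves about $ay^r$.

\begin{remark}
The constancy of $\psi$ beyond $c$ is what makes the score conditionally unbiased. If $m=X^\top\beta_0>c$, then $\E[\psi(Y-m)\mid X]=\int_m^\infty\{\psi(u)-\psi(m)\}f(u)\,du$. If this vanishes for all $m>c$, then $\psi(m)=\int_m^\infty\psi f\big/\int_m^\infty f$. The right side is locally absolutely continuous with derivative zero.
\end{remark}

\section{Asymptotic Properties}
\subsection{Consistency}
The Tukey depth of $x$ is $D(x)=\inf_{b\in\R^d}\P\{b^\top(X-x)\ge0\}$. With $1/0=\infty$, define
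\begin{equation}
\Lambda=\min\{|\eps|^r,\ 1/D(X)\}.
\end{equation}
Call $i\le n$ a \emph{vertex} if $X_i$ lies outside the convex hull of $\{X_j:j\le n,\ j\ne i\}$. Let $V_n$ be the number of vertices, and put $v_n=\E V_n$.

\begin{theorem}\label{th1}
Let the loss be unbounded.
\begin{enumerate}
\item[(i)] The following are equivalent:
$$\hat\beta_n\xrightarrow{P}\beta_0;\qquad\lim_{s\to\infty}s\,\P(\Lambda>s)=0;\qquad\lim_{n\to\infty}v_n\,\P(|\eps|^r>n)=0 .$$
If they fail, $\hat\beta_n$ is not bounded in probability.
\item[(ii)] The following are equivalent:
$$\hat\beta_n\xrightarrow{a.s.}\beta_0;\qquad\E\Lambda<\infty;\qquad\sum_n\frac{v_n}{n}\,\P(|\eps|^r>n)<\infty .$$
If they fail, $\limsup_n\|\hat\beta_n\|=\infty$ almost surely.
\item[(iii)] If $s\,\P(\Lambda>s)\to\infty$, then $\|\hat\beta_n\|\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{p1}. \end{proof}

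\begin{theorem}\label{th2}
In each of the following cases $\hat\beta_n\xrightarrow{a.s.}\beta_0$, with no condition on $\Lambda$.
\begin{enumerate}
\item[(i)] The loss is bounded. If in addition $X$ is bounded, then $\P(\|\hat\beta_n-\beta_0\|>\nu)$ decays exponentially in $n$ for each $\nu>0$.
\item[(ii)] The loss is unbounded, and $\ell(y,m)$ is replaced in \eqref{est} by $\ell(y,\min(m,c+T_n))$, where $T_n\to\infty$ and $T_n^r\log n=o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{p2}. \end{proof}

\begin{remark}
Let $\mathcal B$ be a compact neighbourhood of $\beta_0$. A consistent exact minimizer over $\R^d$ also minimizes over $\mathcal B$ with probability tending to one. It therefore inherits any limit distribution proved for the constrained estimator.
\end{remark}

\begin{remark}
The first stage enters the proofs only through a linear change of coordinates. All results hold equally in the model without endogeneity, where $\hat X_i=X_i$ is an observed vector with an intercept and $d\ge2$.
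\end{remark}

\subsection{Probability of Failure}
\begin{assumption}\label{a3}
All moments of $\|X\|$ are finite, and $\P(X^\top b=0)=0$ for every $b\ne0$. The tail $\P(\eps>t)$ is regularly varying at infinity with index $-\alpha<0$.
\end{assumption}
Define
\begin{equation}
\Delta=\E\big[\ell(Y,c)-\ell(Y,X^\top\beta_0)\big]\in(0,\infty),\qquad\mu_n=\P\{\eps>(n\Delta/a)^{1/r}\}.
\end{equation}
Thus $n\Delta$ is the expected cost of giving up the fit to the whole sample. The quantity $\mu_n$ is the chance that a given error is large enough to pay for it.

\begin{theorem}\label{th3}
Let the loss be unbounded, let Assumption~\ref{a3} hold, and fix $\nu>0$.
\begin{enumerate}
\item[(i)] If $v_n\mu_n\to0$ and $\sup_nv_n/v_{2n}<\infty$, then
$$\P(\|\hat\beta_n-\beta_0\|>\nu)=\{1+o(1)\}\,v_n\mu_n .$$
\item[(ii)] If $n\mu_n\to\mu\in(0,\infty)$ and $D\big((X_1+X_2)/2\big)>0$ almost surely, then
$$\P(\|\hat\beta_n-\beta_0\|>\nu)\to1-\exp\{-\mu\,\P(D(X)=0)\}.$$
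\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{p3}. \end{proof}

\begin{remark}
The answers do not involve $\nu$, because an estimate that fails is very far from $\beta_0$. The ratio condition in (i) holds if $\P(D(X)=0)>0$. It also holds if the non-constant regressors are Gaussian \cite{Raynaud} or uniform on a convex body \cite{BL}. The midpoint condition in (ii) excludes designs, such as quartic polynomials, in which any two observations can be cut off together by a hyperplane.
\end{remark}

\section{Illustrations}
\subsection{Loss Functions}
The tuning constants below are those of \cite[Section 4.1]{SDS}, held fixed.
\begin{center}
\begin{tabular}{lccl}
\hline
Estimator & $c$ & $k$ & Strongly consistent on $\R^d$\\
\hline
CLAD & $0$ & $1$ & iff $\E\min\{|\eps|,1/D(X)\}<\infty$\\
WME (Huber) & $\lambda$ & $\lambda$ & iff $\E\min\{|\eps|,1/D(X)\}<\infty$\\
SCLS & $0$ & -- & iff $\E\min\{\eps^2,1/D(X)\}<\infty$\\
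Hampel & $\lambda_3$ & $0$ & always\\
Tukey biweight & $\lambda$ & $0$ & always\\
\hline
\end{tabular}
\end{center}
In particular, compactness is never needed if $\E|\eps|^r<\infty$.

\subsection{Designs}
Here the loss is unbounded. The depth calculations are in Appendix~\ref{aux}.

\subsubsection{A quadratic term}
If $Z$ contains an atomless variable $U$ and its square, then $D(X)=0$ and $V_n=n$. Strong consistency is then equivalent to $\E|\eps|^r<\infty$. Under Cauchy errors, SCLS diverges in probability.

Suppose further that $Z=(1,U,U^2,Z_1)^\top$, that $(U,Z_1,\vartheta)$ has a joint density and all moments, and that $\eps$ is standard Cauchy. For CLAD and WME, Theorem~\ref{th3}(ii) gives
\begin{equation}\label{limit}
\P(\|\hat\beta_n-\beta_0\|>\nu)\to1-\exp\{-k/(\pi\Delta)\}.
\end{equation}
For CLAD, $\pi\Delta=\E[2g\arctan g-\log(1+g^2)]$ with $g=(X^\top\beta_0)_+$. If $\beta_0=(1,0,\dots,0)^\top$, a quarter of the responses are censored and the limit is about $0.68$. If $\beta_0=(3,0,\dots,0)^\top$, about a tenth are censored and the limit is about $0.18$.

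\subsubsection{Regressors uniform on a ball}
Let $Z=(1,U^\top)^\top$, with $U$ uniform on a ball in $\R^q$, $q\ge2$, and let $\vartheta$ be independent of $U$. If $\P(|\eps|>t)\asymp t^{-\alpha}$, then $\P(\Lambda>s)\asymp s^{-\alpha/r-2/(q+1)}$. Weak and strong consistency are both equivalent to
$$\alpha>r\,\frac{q-1}{q+1}.$$
Under Cauchy errors, SCLS is consistent for $q=2$, inconsistent for $q=3$, and divergent in probability for $q\ge4$.

\subsubsection{Independent regressors}
If $(Z,\vartheta)$ has independent coordinates, as in the simulations of \cite{SDS}, any finite moment of $|\eps|$ of positive order gives strong consistency. Failures can nevertheless disappear slowly. For Gaussian coordinates, $v_n\asymp(\log n)^{(d-2)/2}$ \cite{Raynaud}. With Cauchy errors, the probability of failure is then of order $v_n/n$ for CLAD and WME, and of order $v_n/\sqrt n$ for SCLS.

Tables 2 and 5 of \cite{SDS} report mean squared errors in the hundreds for SCLS at $n=100$. Our results suggest a possible cause. They do not establish it, since a local search need not find the global minimum.

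\section{Conclusion}
For unbounded losses, the compactness assumption in censored regression takes the place of a moment condition, and the convex hull of the regressors determines which one. When that condition fails, the global minimizer is inconsistent although the minimizer near $\beta_0$ is consistent. A bounded loss, or a slowly growing ceiling on the fitted values, removes the problem. We have not treated data-driven tuning constants, overidentified first stages or heteroskedastic errors.

\appendix
\section{Appendix}
We write $m_i=X_i^\top\beta_0$, $x_-=\max(-x,0)$, and $e_j$ for the $j$th unit vector. The letter $C$ denotes constants that do not depend on $n$. Let $\mathcal H$ be the class of sets $\{x:x^\top b>0\}$, $b\in\R^d$, which has VC dimension $d$. Because of the intercept, every open affine halfspace meets the data in the same set as some member of $\mathcal H$.

For $y\ge0$ we have $\ell(y,m)-\ell(y,c)=\int_0^{(m-c)_+}\phi(y,t)\,dt$, where
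$$\phi(y,t)=-\psi(y-c-t)\ \text{ for \eqref{floor}},\qquad\phi(y,t)=2\{t-\min(y,2t)\}\ \text{ for \eqref{scls}}.$$
Take $(K,\kappa)=(\sup|\psi|,k)$ in the first case and $(K,\kappa)=(2,1)$ in the second. Then
\begin{equation}\label{growth}
|\phi(y,t)|\le Kt^{r-1},\qquad\phi(y,t)\ge t^{r-1}\{\kappa-(K+\kappa)\one(y>t/2)\}.
\end{equation}
Also $\phi(y,t)\le0$ for $t<y-c$ and $\phi(y,t)\ge0$ for $t>y-c$. The most that one observation can save is therefore $G(y)=\int_0^\infty\phi(y,t)_-\,dt$. This equals $\rho((y-c)_+)$ or $y^2/2$, so $G(y)\sim ay^r$ for unbounded losses.

For $0<T\le\infty$, define
$$\Phi_n(\beta,t)=\sum_{i\le n}\phi(Y_i,t)\one(X_i^\top\beta>c+t),\qquad L_n^T(\beta)=\int_0^T\Phi_n(\beta,t)\,dt,$$
and $Q^T(\beta)=\E L_n^T(\beta)/n$. Up to an additive constant, $L_n:=L_n^\infty$ is the criterion with the true regressors. Note that $Q^\infty(\beta_0)=-\Delta$.

\subsection{Proof of Consistency}
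Besides standard inequalities, we use the following result.

\begin{theorem}[Theorem 16 of \cite{HLO}]\label{thHLO}
Let $X$ be any random vector in $\R^d$, with i.i.d.\ copies $X_i$, and let $D(x)>0$. There is a positive integer $j\le(3d+1)/D(x)$ such that the convex hull of $X_1,\dots,X_j$ contains $x$ with probability at least $1/2$.
\end{theorem}

The first three lemmas apply to bounded and unbounded losses alike.

\begin{lemma}\label{l:first}
There are random matrices $\Pi_n\xrightarrow{a.s.}I$ such that $\hat X_i=\Pi_nX_i$ for all $i\le n$. For $\xi>0$, the probability $\P(\|\Pi_n-I\|>\xi)$ decays faster than any power of $n$ if $\|X\|$ has all moments, and exponentially if $X$ is bounded.
\end{lemma}
\begin{proof}
The coefficient of $Z_1$ in $\delta_0$ is nonzero, since otherwise the coordinates of $X$ would be linearly dependent. So $X$ is an invertible linear image of $(Z,\vartheta)$. In particular $Z=\Gamma X$ for a fixed matrix $\Gamma$, and $\E[ZZ^\top]$ is finite and nonsingular. Take $\Pi_n=I-e_d(\hat\delta_n-\delta_0)^\top\Gamma$. The three claims follow from the strong law, Rosenthal's inequality and Hoeffding's inequality, applied to the averages of $Z_iZ_i^\top$ and $Z_i\vartheta_i$.
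\end{proof}

When $\Pi_n$ is invertible, $\tilde\beta_n=\Pi_n^\top\hat\beta_n$ satisfies $L_n(\tilde\beta_n)\le\inf L_n+1$. Otherwise let $\tilde\beta_n$ be any measurable choice with this property. It suffices to prove Theorems~\ref{th1} and~\ref{th2} for $\tilde\beta_n$, with $L_n^{T_n}$ in place of $L_n$ in Theorem~\ref{th2}(ii).

\begin{lemma}\label{l:sep}
The function $\bar\phi(X,t)=\E[\phi(Y,t)\mid X]$ has the sign of $c+t-X^\top\beta_0$. Hence $\Delta>0$, $Q^T(\beta)\ge Q^T(\beta_0)$, and $Q^T(\beta_0)\downarrow-\Delta$ as $T\to\infty$. Moreover, there is $T_0<\infty$ such that for each $\nu>0$ some $\chi>0$ satisfies
$$Q^T(\beta)-Q^T(\beta_0)\ge\chi\qquad\text{whenever }T_0\le T\le\infty\text{ and }\|\beta-\beta_0\|\ge\nu .$$
\end{lemma}
\begin{proof}
For \eqref{floor}, $\psi(Y-c-t)$ is unchanged when $Y$ is replaced by $X^\top\beta_0+\eps$, since $\psi$ is constant on $(-\infty,-c)$. With $z=c+t-X^\top\beta_0$, this gives
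$$\bar\phi(X,t)=-\int\psi(u-z)f(u)\,du=\int_0^\infty\psi(u)\{f(u-z)-f(u+z)\}\,du,$$
which has the sign of $z$ by Assumption~\ref{a1}. For SCLS the same argument applies with $\psi(u)=2\max\{-t,\min(u,t)\}$. It follows that
$$Q^T(\beta)-Q^T(\beta_0)=\E\int_0^T|\bar\phi(X,t)|\,\big|\one(X^\top\beta>c+t)-\one(X^\top\beta_0>c+t)\big|\,dt .$$
This is nondecreasing in $T$ and along each ray from $\beta_0$. Choose $T_0$ so that $\E[\one(c<X^\top\beta_0<c+T_0)XX^\top]$ is nonsingular. For $T=T_0$ the difference is continuous in $\beta$ and positive at each $\beta\ne\beta_0$. Let $\chi$ be its minimum on the sphere $\|\beta-\beta_0\|=\nu$.
\end{proof}

\begin{lemma}\label{l:ulln}
For $T<\infty$ and $\xi>0$, the probability $\P\{\sup_{\beta\in\R^d}|L_n^T(\beta)/n-Q^T(\beta)|>\xi\}$ decays exponentially in $n$. For bounded losses this also holds with $T=\infty$.
\end{lemma}
\begin{proof}
Let $\P_n$ be the empirical measure. For a bounded function $g$ and a VC class of sets $A$, we have $\E\sup_A|(\P_n-\P)g\one_A|\le C\|g\|_\infty n^{-1/2}$ \cite[Theorems 2.6.4 and 2.14.1]{VW}. Apply this to $g=\phi(\cdot,t)$ and halfspaces, and integrate over $t\le T$. The expected supremum is $O(n^{-1/2})$, and the bounded differences inequality gives the claim.

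For a bounded loss, write $\ell(y,x^\top\beta)=\int_0^c\psi(u)\one(|y-\max(x^\top\beta,c)|>u)\,du$. These sets are fixed Boolean combinations of four halfspaces in $(x,y)$, so the same argument applies.
\end{proof}

In the remaining lemmas the loss is unbounded. Put $p(s)=\P(|\eps|^r>s)$, and call $i$ an \emph{$s$-outlier} if $|\eps_i|^r>s$. For $0<\eta<1$, define the excess
$$\Ex_n(s)=\max_{H\in\mathcal H}\Big[\#\{i\le2n:X_i\in H,\ |\eps_i|^r>s\}-\eta\,\#\{i\le n:X_i\in H\}\Big].$$
It is nonnegative and nonincreasing in $s$. The two ranges of $i$ let us treat all sample sizes between $n$ and $2n$ at once. Except in Lemma~\ref{l:key}, we fix $\eta=\kappa/(2K+2\kappa)$. We also write
$$\sigma(t)=(t/4)^r,\qquad C_0=4^r(K+\kappa),\qquad R_N(T)=\sum_{i\le N}|m_i|^r\one(|m_i|>T/4).$$

\begin{lemma}\label{l:red}
For $n\le N\le2n$, $0<T\le T'\le\infty$ and all $\beta$,
\begin{equation}\label{red1}
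\begin{split}
L_N^{T'}(\beta)&\ge L_N^T(\beta)-C_0R_N(T)-C_0\int_{\sigma(T)}^{\sigma(T')}\Ex_n(s)\,ds,\\
L_N^{T'}(\beta_0)&\le L_N^T(\beta_0)+C_0R_N(T).
\end{split}
\end{equation}
Let $\nu$ and $\chi$ be as in Lemma~\ref{l:sep}, and fix a sufficiently large finite $T$. Almost surely, for all large $N$ and all such $n$ and $T'$,
\begin{equation}\label{red2}
\inf_{\|\beta-\beta_0\|\ge\nu}L_N^{T'}(\beta)-L_N^{T'}(\beta_0)\ge\frac{N\chi}2-C_0\int_{\sigma(T)}^{\sigma(T')}\Ex_n(s)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
If $Y_i>t/2$, then $|\eps_i|>t/4$ or $|m_i|>t/4$. By \eqref{growth},
$$\Phi_N(\beta,t)\ge-(K+\kappa)t^{r-1}\big[\Ex_n(\sigma(t))+\#\{i\le N:|m_i|>t/4\}\big].$$
Integration over $(T,T')$ gives the first line of \eqref{red1}. The second line follows from $|\phi|\le Kt^{r-1}$. For \eqref{red2}, take $T\ge T_0$ with $2C_0\E R_1(T)<\chi/4$. Then combine \eqref{red1} with Lemmas~\ref{l:sep} and~\ref{l:ulln} and the strong law for $R_N(T)$.
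\end{proof}

We now bound the excess. Put
$$\theta=(3/4)^{1/d},\qquad\gamma=\frac{1-\theta}{6d+2},\qquad u_n=n\,\E e^{-\gamma nD(X)/2}\le n .$$
Call $i\le2n$ \emph{$J$-shallow} if some $H\in\mathcal H$ contains $X_i$ and at most $J$ of $X_1,\dots,X_n$. By separation, the vertices are exactly the $1$-shallow indices $i\le n$.

\begin{lemma}\label{l:depth}
Take at least $n-2$ independent copies of $X$, and a fixed $x$ with first coordinate $1$. Let $\hat D(x)$ be the least number of these copies in a set $H\in\mathcal H$ containing $x$. Then
\begin{equation}\label{depth1}
\E\theta^{\hat D(x)}\le8e^{-\gamma nD(x)} .
\end{equation}
Consequently, for distinct $i,j\le2n$,
\begin{equation}\label{depth2}
\P(i\text{ is $J$-shallow})\le8\theta^{-J}\frac{u_n}n,\qquad\P(i,j\text{ are $J$-shallow})\le8\theta^{-J}\frac{u_n^2}{n^2}.
\end{equation}
In particular, $v_n\le Cu_n$ and $\E[V_n(V_n-1)]\le Cu_n^2$.
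\end{lemma}
\begin{proof}
We may assume $D(x)>0$. Split the copies into disjoint blocks of the size given by Theorem~\ref{thHLO}. The number $B$ of complete blocks is at least $nD(x)/(3d+1)-3$. If the hull of a block contains $x$, every halfspace containing $x$ meets that block. Thus $\hat D(x)$ stochastically dominates a binomial$(B,1/2)$ variable, and $\E\theta^{\hat D(x)}\le\{(1+\theta)/2\}^B$. Since $1/2\le(1+\theta)/2\le e^{-(1-\theta)/2}$, this proves \eqref{depth1}.

Given $X_i$ and $X_j$, apply \eqref{depth1} to the other points among the first $n$. By Markov's inequality, $i$ is $J$-shallow with conditional probability at most $8\theta^{-J}e^{-\gamma nD(X_i)}$, and likewise for $j$. The conditional probability of both events is at most the geometric mean of these two bounds. Taking expectations gives \eqref{depth2}.
\end{proof}

\begin{lemma}\label{l:key}
For each $\eta\in(0,1)$ there are $p_0\in(0,1/2]$ and $C$, depending only on $\eta$ and $d$, with the following property. If $p=p(s)\le p_0$, then for all $n\ge1$ and $x\ge0$,
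$$\P\{\Ex_n(s)>x\}\le C\,u_n\,p^{\max\{1,\,x/(2d)\}} .$$
\end{lemma}
\begin{proof}
\textbf{Step 1:} We prove the bound with exponent $x/(2d)$. By exchangeability, the law of $\Ex_n(s)$ is unchanged if $\{1,\dots,n\}$ is replaced by an independent, uniformly chosen $n$-subset $I$ of $\{1,\dots,2n\}$.

Condition on $X_1,\dots,X_{2n}$, and call the sets $\{i\le2n:X_i\in H\}$ \emph{traces}. Let $n_i$ be the size of the smallest trace containing $i$, and put $B_j=\#\{i:n_i\le j\}$. A trace of size $j\ge1$ consists of indices with $n_i\le j$. Apply Sauer's lemma to these $B_j$ indices. There are at most $(B_j+1)^d$ traces of size $j$, and none if $B_j=0$. So there are at most $(2B_j)^d$.

Fix a trace $A$ of size $j$, let $O(A)$ be its number of $s$-outliers, and put $e^\lambda=p^{-1/2}$. The variable $O(A)$ is binomial$(j,p)$ and is independent of the hypergeometric variable $|A\cap I|$. The exponential moments of the latter are at most those of a binomial$(j,1/2)$ variable \cite[Theorem 4]{Hoeffding}. Hence, if $p_0$ is small enough,
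$$\E e^{\lambda\{O(A)-\eta|A\cap I|\}}\le\Big\{(1+\sqrt p)\,\frac{1+p^{\eta/2}}2\Big\}^j\le(3/4)^j=\theta^{dj}.$$
Use Markov's inequality, a union bound and $\min(1,z)\le z^{1/d}$. The conditional probability that the excess exceeds $x$ is at most
$$\min\Big\{1,\ p^{x/2}\sum_{j\ge1}(2B_j\theta^j)^d\Big\}\le2p^{x/(2d)}\sum_{j\ge1}B_j\theta^j=\frac{2p^{x/(2d)}}{1-\theta}\sum_{i\le2n}\theta^{n_i}.$$
By \eqref{depth1}, $\E\theta^{n_i}\le8u_n/n$. This completes the step.

\textbf{Step 2:} It remains to show that $\P\{\Ex_n(s)>0\}\le Cu_np$. On this event, some $H$ contains $O\ge1$ outliers and fewer than $O/\eta$ of $X_1,\dots,X_n$. If $O>4d$, the excess defined with $\eta/2$ is larger than $O/2>2d$. By Step 1 for $\eta/2$, this has probability at most $Cu_np$. If $O\le4d$, some outlier $i\le2n$ is $(4d/\eta)$-shallow. By \eqref{depth2} and the independence of $\eps$ and $X$, this too has probability at most $Cu_np$.
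\end{proof}

Finally, put $\omega(s)=s\,\P(\Lambda>s)=s\,p(s)\,\P\{D(X)<1/s\}$.

\begin{lemma}\label{l:scale}
Let $b_{n,l}=u_n\,p(2^{-l}n)$ for integers $l\ge0$. The constants below do not depend on $l$.
\begin{enumerate}
\item[(i)] If $\omega(s)\to0$, then $\sup_nb_{n,l}\le C2^l$, and $b_{n,l}\to0$ as $n\to\infty$ for each $l$.
\item[(ii)] If $\E\Lambda<\infty$, then $\sum_{j\ge0}b_{2^j,l}\le C2^l$ and $\sum_nb_{n,0}/n<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ be an independent exponential variable with rate $\gamma/2$, and put $\tau_l=\max(\tau,2^l)$. Then $u_n=n\P\{D(X)<\tau/n\}\le n\P\{D(X)<\tau_l/n\}$ and $n/\tau_l\le2^{-l}n$. Therefore
$$b_{n,l}\le n\,\P(\tau_l\Lambda>n)=\E[\tau_l\,\omega(n/\tau_l)],\qquad\E\tau_l\le C2^l .$$
In case (i), $\omega$ is bounded and dominated convergence applies. In case (ii), use $\sum_{j\ge0}2^j\one(z>2^j)\le2z$ and $\sum_{n\ge1}\one(z>n)\le z$ with $z=\tau_l\Lambda$.
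\end{proof}

\subsubsection{Proof of Theorem~\ref{th1}}\label{p1}
\begin{proof}
\textbf{Step 1: The conditions on $\Lambda$ and on $v_n$ agree.} If a closed halfspace contains $X_i$ and no other observation, then $i$ is a vertex. Hence
\begin{equation}\label{vlow}
v_n\ge n\,\E\{1-D(X)\}^{n-1}\ge e^{-1}n\,\P\{D(X)<1/n\}.
\end{equation}
With Lemma~\ref{l:depth}, this gives $e^{-1}\omega(n)\le v_np(n)\le Cb_{n,0}$. Also $\omega(s)\le2\omega(\lfloor s\rfloor)$ for $s\ge1$, and $\sum_n\omega(n)/n<\infty$ if and only if $\E\Lambda<\infty$. Both equivalences now follow from Lemma~\ref{l:scale}.

\textbf{Step 2: Sufficiency.} Fix $\nu>0$. Choose $S>0$ with $p(S)\le p_0$, and then $T$ as in Lemma~\ref{l:red} with $\sigma(T)\ge2S$. Choose $l_0\ge0$ so that $C_0\sum_{l>l_0}2d(2l+1)2^{-l}\le\chi/4$. Let $\mathcal A_n$ be the event that
$$\Ex_n(2^{-l_0}n)>0,\quad\text{or}\quad\Ex_n(2^{-l}n)>2d(2l+1)\ \text{ for some }l>l_0\text{ with }2^{-l}n\ge S .$$
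For $n\ge2^{l_0}S$, Lemma~\ref{l:key} and $p_0\le1/2$ give
$$\P(\mathcal A_n)\le Cb_{n,l_0}+C\sum_{l>l_0}4^{-l}b_{n,l}.$$
By Lemma~\ref{l:scale}, $\P(\mathcal A_n)\to0$ if $\omega(s)\to0$, and $\sum_j\P(\mathcal A_{2^j})<\infty$ if $\E\Lambda<\infty$.

Each $s\in[2S,2^{-l_0}n)$ lies in an interval $[2^{-l}n,2^{1-l}n)$ with $l>l_0$ and $2^{-l}n\ge S$. Outside $\mathcal A_n$, the monotonicity of $\Ex_n$ therefore yields
$$C_0\int_{2S}^\infty\Ex_n(s)\,ds\le C_0\sum_{l>l_0}2d(2l+1)2^{-l}n\le n\chi/4 .$$
The right side of \eqref{red2}, with $T'=\infty$, is then at least $N\chi/4$. This exceeds $1$ for large $N$, and so forces $\|\tilde\beta_N-\beta_0\|<\nu$. Taking $N=n$ proves weak consistency. Taking $n=2^j\le N\le2^{j+1}$ and applying the Borel--Cantelli lemma proves strong consistency.

\textbf{Step 3: A large error at a vertex causes failure.} If $i$ is a vertex, there is $b$ with $X_i^\top b>0\ge X_j^\top b$ for all other $j\le n$. The choice $\beta=ce_1+(Y_i-c)_+\,b/(X_i^\top b)$ shows that
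\begin{equation}\label{vertex}
\inf_\beta L_n(\beta)\le-G(Y_i).
\end{equation}
Let $F_n(z)$ be the event that some vertex $i\le n$ has $\eps_i>(zn\Delta/a)^{1/r}$. Almost surely, $\max_{i\le n}|m_i|=o(\sqrt n)$. So, almost surely for all large $n$, the event $F_n(2)$ implies $\inf L_n\le-3n\Delta/2$.

On a fixed ball, the summands of $L_n$ are continuous and dominated by $C\|X_i\|^r$. The uniform strong law on compact sets \cite[Theorem 2]{Jennrich} gives $\liminf_n\inf_{\|\beta\|\le R}L_n(\beta)/n\ge-\Delta$. Thus, for every $R$,
\begin{equation}\label{escape}
F_n(2)\cap\{\|\tilde\beta_n\|\le R\}\ \text{ occurs only finitely often, almost surely.}
\end{equation}

\textbf{Step 4: Necessity in (i), and part (iii).} Let $M\ge\max(4,2\Delta/a)$ and $s\ge Mn$. Mark $i\le n$ if $\eps_i>s^{1/r}$ and $D(X_i)<1/s$. Each index is marked independently, with probability $\omega(s)/(2s)\le1/2$.

Condition on the first marked index being $i$, and on $X_i$. Some closed halfspace containing $X_i$ has mass less than $1/s$. Every other observation is either unconditioned or conditioned to be unmarked. It therefore falls in this halfspace with probability at most $2/s$. Hence $i$ is a vertex with conditional probability at least $1-2/M$, and
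$$\P\{F_n(2)\}\ge(1-2/M)\big[1-\exp\{-n\omega(s)/(2s)\}\big].$$
If $\omega(s)\not\to0$, take $n=\lfloor s/M\rfloor$ along a sequence on which $\omega(s)$ stays away from zero. Then $\limsup_n\P\{F_n(2)\}>0$, and by \eqref{escape} $\tilde\beta_n$ is not bounded in probability. If $\omega(s)\to\infty$, take $s=Mn$, let $n\to\infty$, and then let $M\to\infty$. This gives $\P\{F_n(2)\}\to1$, and (iii) follows from \eqref{escape}.

\textbf{Step 5: Necessity in (ii).} Let $\E\Lambda=\infty$, and take $M$ as in Step 4. Now mark $i$ if $\eps_i>(Mi)^{1/r}$ and $D(X_i)<1/(Mi)$. The marks are independent, and their probabilities $\P(\Lambda>Mi)/2$ have an infinite sum. For each $N$ there is thus almost surely a first marked index $i\ge N$. As in Step 4, it is a vertex among the first $i$ observations with conditional probability at least $1-2/M$. In that case $F_i(2)$ occurs. Letting $M\to\infty$ gives $\P\{\bigcup_{n\ge N}F_n(2)\}=1$ for every $N$. By \eqref{escape}, $\limsup_n\|\tilde\beta_n\|=\infty$ almost surely.
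\end{proof}

\subsubsection{Proof of Theorem~\ref{th2}}\label{p2}
\begin{proof}
For (i), Lemma~\ref{l:sep} shows that $\|\tilde\beta_n-\beta_0\|\ge\nu$ implies $2\sup_\beta|L_n(\beta)/n-Q^\infty(\beta)|\ge\chi-1/n$. Now apply Lemmas~\ref{l:ulln} and~\ref{l:first}.

For (ii), take $T$ as in Lemma~\ref{l:red} with $p(\sigma(T))\le p_0$. Lemma~\ref{l:key} and $u_n\le n$ give $\P\{\Ex_n(\sigma(T))>6d\log_2n\}\le Cn^{-2}$. With $N=n$ and $T'=T_n$, the integral in \eqref{red2} is therefore $O(T_n^r\log n)=o(n)$ almost surely. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}\label{p3}
\begin{proof}
Call a sequence of events \emph{negligible} if their probabilities are $o(\mu_n)$. Since $\mu_n$ is regularly varying, this includes probabilities that decay faster than every power of $n$. The law of $X$ has no atoms, so $v_n\ge1$, and negligible events may be ignored in both parts. Throughout, $n$ is large.

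\textbf{Step 1: Choice of constants.} Fix $\zeta\in(0,1)$ and $M\ge1$. With $\chi$ from Lemma~\ref{l:sep}, put $\xi=\min(\chi,\zeta\Delta)/20$.

Suppose that $\|\beta_j\|\to\infty$ and $\beta_j/\|\beta_j\|\to b$. Since $X^\top b\ne0$ almost surely, for finite $T$ we have
$$Q^T(\beta_j)\to\E\Big[\one(X^\top b>0)\int_0^T\bar\phi(X,t)\,dt\Big]\ge-\E\Big(\int_0^T\bar\phi(X,t)\,dt\Big)_- .$$
By \eqref{growth} and Lemma~\ref{l:sep}, the inner integral is at least $-K|X^\top\beta_0|^r$ and tends to $+\infty$ with $T$. The right side thus tends to zero as $T\to\infty$. We may therefore fix $T\ge T_0$ such that
$$\liminf_{\|\beta\|\to\infty}Q^T(\beta)>-\xi,\quad Q^T(\beta_0)<-\Delta+\xi,\quad C_0\E R_1(T)<\xi,\quad p(\sigma(T))\le p_0 .$$
By regular variation there is $J$, depending only on $(\alpha,r,d)$, with $n\,p(\sqrt n)^{J/(2d)}=o(\mu_n)$. Choose $h>0$ with $C_0Jh<\xi$ and $8\sqrt{hM}<\xi$. Put $t_n=4(hn)^{1/r}$, so that $\sigma(t_n)=hn$.

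\textbf{Step 2: Levels below $t_n$.} Let $\Omega_n$ be the event that
\begin{gather*}
\sup_\beta|L_n^T(\beta)/n-Q^T(\beta)|\le\xi,\qquad C_0R_n(T)\le n\xi,\qquad\max_{i\le n}\|X_i\|\le n^{1/4},\\
\Ex_n(\sigma(T))\le\log^2n,\qquad\Ex_n(\sqrt n)\le J .
\end{gather*}
Its complement is negligible, by Lemmas~\ref{l:ulln} and~\ref{l:key} and the moment assumption. On $\Omega_n$,
$$C_0\int_{\sigma(T)}^{hn}\Ex_n(s)\,ds\le C_0(\sqrt n\log^2n+Jhn)\le n\xi .$$
Hence \eqref{red1} gives, for all $\beta$,
\begin{equation}\label{low}
L_n^{t_n}(\beta)\ge n\{Q^T(\beta)-3\xi\},\qquad L_n(\beta_0)\le n\{Q^T(\beta_0)+2\xi\}\le-n(\Delta-3\xi).
\end{equation}
If $\|\beta\|\le n^{1/5}$, every $X_i^\top\beta$ is below $t_n$, so $L_n(\beta)=L_n^{t_n}(\beta)$. Let $\mathcal F_n=\{\|\tilde\beta_n\|>n^{1/5}\}$. By \eqref{low} and Lemma~\ref{l:sep}, on $\Omega_n$ either $\|\tilde\beta_n-\beta_0\|<\nu$ or $\mathcal F_n$ occurs. This argument applies to every $\nu>0$. In view of Lemma~\ref{l:first}, the event $\{\|\hat\beta_n-\beta_0\|>\nu\}$ therefore differs from $\mathcal F_n$ by a negligible event.

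By \eqref{low}, $L_n\ge-n(\Delta+3\xi)$ on the ball of radius $n^{1/5}$. On $\Omega_n\cap F_n(1+\zeta)$, however, \eqref{vertex} gives $\inf L_n\le-n\Delta(1+\zeta/2)$. Thus
\begin{equation}\label{incl1}
\Omega_n\cap F_n(1+\zeta)\subset\mathcal F_n .
\end{equation}

\textbf{Step 3: Levels above $t_n$.} Call $i\le n$ \emph{large} if it is an $hn$-outlier. Let $\mathcal P_n$ be the event that some $H\in\mathcal H$ contains two large observations and at most $J/\eta$ of $X_1,\dots,X_n$. Let $\mathcal O_n$ be the event that some $Mn$-outlier $i\le n$ is $(J/\eta)$-shallow. We claim that
\begin{equation}\label{incl2}
\Omega_n\cap\mathcal F_n\subset F_n(1-\zeta)\cup\mathcal P_n\cup\mathcal O_n .
\end{equation}
Suppose that $\Omega_n$ occurs and none of the three events on the right does. Fix $\beta$. For $t>t_n$, let $A_t=\{i\le n:X_i^\top\beta>c+t\}$, and let $O_t$ be the number of large indices in $A_t$. An index $j$ that is not large has $Y_j\le t_n/2$, so $\phi(Y_j,t)\ge\kappa t^{r-1}$.

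Consider the levels $t>t_n$ at which $\Phi_n(\beta,t)<0$. At each of them, \eqref{growth} and $\Ex_n(hn)\le J$ give
$$2\eta|A_t|<O_t\le J+\eta|A_t| .$$
Thus $|A_t|<J/\eta$, and $O_t=1$ because $\mathcal P_n$ fails. The sets $A_t$ are nested, so the large index $i$ is the same at all these levels. Since $\mathcal O_n$ fails, $Y_i\le2(Mn)^{1/r}$.

Levels with $A_t=\{i\}$ exist only if $i$ is a vertex. Since $F_n(1-\zeta)$ fails, they contribute at least $-G(Y_i)\ge-n\{(1-\zeta)\Delta+\xi\}$ to $\int\Phi_n\,dt$.

At each of the other levels, $A_t$ contains an index $j$ that is not large, and $\Phi_n(\beta,t)\ge\phi(Y_i,t)+\phi(Y_j,t)$. For \eqref{floor}, this sum equals $k-\psi(Y_i-c-t)$. It is at least $-K$, and is nonnegative outside an interval of length $2c$. For \eqref{scls}, the sum is at least $-2t+2(t-Y_j)\ge-t_n$, and is nonnegative for $t\ge Y_i$. These levels therefore contribute at least $-2cK$ in the first case, and at least $-t_nY_i\ge-8\sqrt{hM}\,n$ in the second. Both bounds exceed $-n\xi$.

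If $\|\beta\|>n^{1/5}$, then $L_n^{t_n}(\beta)\ge-4n\xi$ by \eqref{low} and the choice of $T$. Adding the three contributions,
$$L_n(\beta)\ge-n\{(1-\zeta)\Delta+6\xi\}\ge-n(\Delta-14\xi)>L_n(\beta_0)+1 .$$
So $\mathcal F_n$ fails, which proves \eqref{incl2}.

\textbf{Step 4: Probabilities.} Let $\mu_n(z)=\P\{\eps>(zn\Delta/a)^{1/r}\}\sim z^{-\alpha/r}\mu_n$. By independence and \eqref{depth2},
\begin{equation}\label{probs}
\P\{F_n(z)\}=1-\E\{1-\mu_n(z)\}^{V_n},\qquad\P(\mathcal O_n)\le CM^{-\alpha/r}u_n\mu_n,
\end{equation}
where $C$ does not depend on $M$ or $\zeta$.

For (i), we first show that $u_n\le Cv_n$. Assumption~\ref{a3} gives $D(X)\le1/2$, so \eqref{vlow} yields $v_j\ge j\,\E e^{-2jD(X)}$. Fix an integer $l$ with $2^{-l}\le\gamma/8$, and let $j=\lceil2^{-l}n\rceil$. Then $2j\le\gamma n/2$ and $n\le2^lj\le2n$. The sequence $v_n/n$ is nonincreasing, being the probability that a given observation is a vertex. The ratio condition therefore gives
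$$u_n\le(n/j)\,v_j\le Cv_{2^lj}\le2Cv_n .$$
Thus $u_n\mu_n\to0$, and \eqref{depth2} gives $\P(\mathcal P_n)\le C\{u_np(hn)\}^2=o(v_n\mu_n)$. Bonferroni's inequalities and $\E[V_n(V_n-1)]\le Cv_n^2$ give $\P\{F_n(z)\}\sim z^{-\alpha/r}v_n\mu_n$. By \eqref{incl1}--\eqref{probs}, all limit points of $\P(\mathcal F_n)/(v_n\mu_n)$ lie between $(1+\zeta)^{-\alpha/r}$ and $(1-\zeta)^{-\alpha/r}+CM^{-\alpha/r}$. Let $M\to\infty$ and $\zeta\to0$.

For (ii), \eqref{probs} and $u_n\le n$ give $\P(\mathcal O_n)\le CM^{-\alpha/r}$. A halfspace containing two observations contains their midpoint. By \eqref{depth1} and dominated convergence,
$$\P(\mathcal P_n)\le C\{np(hn)\}^2\,\E e^{-\gamma nD((X_1+X_2)/2)}\to0 .$$
An observation of depth zero is almost surely a vertex, as in \eqref{vlow}. The expected number of other vertices is at most $Cn\,\E[e^{-\gamma nD(X)}\one(D(X)>0)]=o(n)$. Hence $V_n/n\to\P(D(X)=0)$ in probability, and
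$$\P\{F_n(z)\}\to1-\exp\{-z^{-\alpha/r}\mu\,\P(D(X)=0)\}.$$
Apply \eqref{incl1} and \eqref{incl2}, and again let $M\to\infty$ and $\zeta\to0$.
\end{proof}

\subsection{Auxiliary Results}\label{aux}
Depth is unchanged by invertible linear maps and by deleting the intercept. We may therefore compute it from the non-constant coordinates of $(Z,\vartheta)$. For a random vector $U$, write $D_U$ for the depth of $U$ in its own law. If $U$ and $U'$ are independent, then
\begin{equation}\label{prod}
D_UD_{U'}\le D_{(U,U')}\le D_U .
\end{equation}
The left inequality holds because a halfspace through $(u,u')$ contains a product of halfspaces through $u$ and $u'$. For scalar $U$ we have $\P(D_U\le t)\le2t$, so $\E D_U^{-z}<\infty$ for $0<z<1$.

\begin{result}
If $Z$ contains $U$ and $U^2$ with $U$ atomless, then $D(X)=0$ and $V_n=n$ almost surely. The design used in \eqref{limit} satisfies the conditions of Theorem~\ref{th3}(ii).
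\end{result}
\begin{proof}
The inequality $U^2-2u_0U+u_0^2\le0$ defines a closed halfspace of mass zero that contains every regressor value with $U=u_0$. This proves the first claim.

For the second, a nonzero polynomial in $(U,Z_1,\vartheta)$ vanishes with probability zero, so hyperplanes have no mass. The midpoint of two copies of $(U,U^2,Z_1,\vartheta)$ has a density in $\R^4$, because the averaging map has full rank wherever $U_1\ne U_2$. The midpoint lies in the convex hull of the support, whose boundary is a null set. It is therefore almost surely an interior point, and interior points have positive depth. Finally, $n\mu_n\to k/(\pi\Delta)$ for standard Cauchy errors.
\end{proof}

\begin{result}
If $U$ is uniform on a ball in $\R^q$, $q\ge2$, and $\vartheta$ is independent of $U$, then $\P(D_{(U,\vartheta)}<t)\asymp t^{2/(q+1)}$ as $t\to0$.
\end{result}
\begin{proof}
A cap of height $h$ has mass of order $h^{(q+1)/2}$, so $\P(D_U<t)\asymp t^z$ with $z=2/(q+1)<1$. By \eqref{prod}, $\P(D_U<t)\le\P(D_{(U,\vartheta)}<t)\le Ct^z\,\E D_\vartheta^{-z}$.
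\end{proof}

\begin{result}
If $(Z,\vartheta)$ has independent coordinates and $|\eps|$ has a finite moment of some positive order, then $\E\Lambda<\infty$.
\end{result}
\begin{proof}
By \eqref{prod}, $\E D(X)^{-z}<\infty$ for $0<z<1$. Use $\Lambda\le|\eps|^{r(1-z)}D(X)^{-z}$ with $z$ close to $1$.
\end{proof}

\end{document}
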